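\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Re-transmitting Without Knowing the Channel:\\ A Sharp Square-Root Law for Age under Bounded-Depth HARQ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station (BS) receives status updates as a Bernoulli process and sends them to a user over a slotted channel on which a re-transmission is easier to decode than a first transmission. Banerjee, Ulukus and Ephremides studied when a new update should replace the one in service, assuming that the two success probabilities $q_1<q_2$ are constant and known. We ask how much of this knowledge the BS needs. We allow an arbitrary channel sequence, independent of the arrivals and of the coin tosses of the BS, on which repeating a packet stops helping after $m$ re-transmissions ($m=1$ in their model). We give a randomized algorithm that knows only $m$. Over every horizon, its expected average age is at most $J+2\sqrt{mJ}+O(m)$, where $J$ is the age of the best algorithm that sees the whole channel sequence in advance. For every fixed arrival probability, we prove a worst-case lower bound that matches this up to the $O(m)$ term, so the factor $2$ is optimal. For the original model with known parameters, we also give a closed-form rule that is always within $7(1-q_1/q_2)$ slots of the optimal age.
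\end{abstract}

\section{Introduction}
We study a base station (BS) that holds one update packet at a time and wants to keep the age of information at a user small. With hybrid automatic repeat request (HARQ), a packet that has already been sent is easier to decode than a new one, so replacing it buys freshness at the expense of reliability. Banerjee, Ulukus and Ephremides \cite{bue} isolated this trade-off in a model where packets arrive with probability $p$, a first transmission succeeds with probability $q_1$, and every re-transmission succeeds with probability $q_2>q_1$. They proved monotonicity properties of the optimal policy and used them in a relative value iteration. Their BS does not need to know which HARQ scheme is used, but it needs $p$, $q_1$ and $q_2$, and these must not change with time.

The related literature falls into two groups. The first group optimizes preemption for a given stochastic model, such as known packet lengths \cite{wfy}, HARQ with given error probabilities \cite{cgg}, or i.i.d.\ service times \cite{bu,lua,liu}. The typical outcome is a threshold structure or an optimality equation, followed by a numerical search. In \cite{cgg}, unknown but fixed statistics are also handled by reinforcement learning. The second group allows adversarial or drifting channels, and obtains competitive ratios or regret bounds for choosing a user \cite{bbs}, a download time \cite{th}, or a channel \cite{wzcz}. There, the outcome of a transmission does not depend on how often the packet has been sent, so the trade-off of \cite{bue} is absent.

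In this paper, we ask: How much age does the BS lose if it must choose between the old and the new packet with no statistical knowledge of the channel? To our knowledge, this has not been asked for the model of \cite{bue}. We keep the Bernoulli arrivals, with $p$ unknown, and let the channel be any sequence that is independent of the arrivals and of the randomization of the BS. We assume only a known bound $m$ on the number of earlier transmissions that help decoding, which we call the depth. The model of \cite{bue} has depth $1$.

We show that one explicit randomized algorithm, using only ACK/NACK feedback, has expected average age at most $J+2\sqrt{mJ}+O(m)$ on every such channel and over every horizon. Here $J$ is the optimal age when the channel sequence is known in advance (Theorem~\ref{th:univ}). The ratio to this clairvoyant optimum therefore tends to $1$ as $J/m$ grows. The constant in the $O(m)$ term is absolute but large, so the bound is meant for $J\gg m$. We also construct channels on which every causal algorithm loses $2\sqrt{mJ}-O(m/p)$, even if it knows the law of the channel and all past channel states (Theorem~\ref{th:conv}). In the worst case, then, such knowledge does not reduce the leading term of the loss.

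We begin with the original model of \cite{bue}, which shows where the square root comes from. Let $v_1$ be the age at the user and $v_2$ the age of the old packet. We prove that the rule
\begin{align}\label{eq:rule}
\text{preempt if and only if}\quad \frac{v_2(v_2-1)}{2}+\frac{v_2}{p}\ \ge\ \Big(1-\frac{q_1}{q_2}\Big)v_1
\end{align}
is within $7(1-q_1/q_2)$ slots of the optimal age for all parameters, and we give a formula for the optimal age to the same accuracy (Theorem~\ref{th:iid}).

Several ingredients are borrowed. The left side of (\ref{eq:rule}) is the Whittle index that Hsu \cite{hsu} derived for a reliable channel with a fixed price per update. Here the price is proportional to the age at the user, and so depends on the policy. The square-root balance between a restart cost and a linear holding cost is classical, as in checkpointing \cite{young}. The converse uses a random channel in the manner of Yao \cite{yao}, as \cite{bbs} does for scheduling.

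\section{System Model and Problem Formulation}
\textit{Arrivals and actions:} At the beginning of each slot $t\in\mathbb{Z}$, a packet arrives with probability $p\in(0,1]$, independently of all other slots. We identify a packet with its arrival slot, and write $A(t)$ for the last arrival in or before slot $t$. Throughout, $\Gamma$ is a random variable with $\Prob(\Gamma=k)=p(1-p)^k$ for $k\ge0$, and $\mu=\E\Gamma=(1-p)/p$. Thus $t-A(t)$ has the law of $\Gamma$.

A packet that finds the queue empty is accepted. Otherwise, the BS either accepts it, which preempts the old packet, or discards it. The packet in the queue is transmitted in every slot until it is decoded or preempted. Let $w(t)$ be the last packet accepted in or before slot $t$, let $u(t)$ be the freshest packet at the user at the beginning of slot $t$, and let $v(t)=t-u(t)$ be the age. The system starts in slot $1$ with an empty queue and $u(1)=A(0)$, and we set $w(t)=A(t)$ for $t\le 0$. In slot $t$, the two ages in (\ref{eq:rule}) are $v_1=v(t)$ and $v_2=v_2(t)=t-w(t-1)$. They are equal when the queue is empty.

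\textit{Channel:} A channel of depth $m\ge1$ is a sequence $c(1),c(2),\ldots$ in $\{0,1,\ldots,m\}\cup\{\infty\}$. The packet sent in slot $t$ has been sent $t-w(t)$ times before, and it is decoded if and only if $t-w(t)\ge c(t)$. Slot $t$ is \emph{open} if $c(t)\le m$, and \emph{closed} otherwise. The sequence may be deterministic or random, but it is independent of the arrivals and of the randomization of the BS.

The model of \cite{bue} is the case where $m=1$ and the $c(t)$ are i.i.d.\ with $\Prob(c(t)=0)=q_1$ and $\Prob(c(t)\le1)=q_2$. The definition also covers time-varying success probabilities $q_1(t)\le\cdots\le q_{m+1}(t)=q_{m+2}(t)=\cdots$, and a receiver that combines its last $m+1$ observations of a packet over an arbitrary fading sequence.

\textit{Cost and benchmark:} A causal algorithm $\pi$ may randomize, and in slot $t$ it knows the arrivals up to slot $t$ and the outcomes of the earlier transmissions. Let
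\begin{align}
V(t)=\E[v(t)],\qquad J_T^\pi=\frac1T\sum_{t=1}^TV(t),\qquad J^\pi=\limsup_{T\to\infty}J_T^\pi .
\end{align}
For $t\ge1$, let $N(t)$ be the last open slot before $t$, with $N(t)=0$ if there is none, and let $\ell(t)=t-N(t)$. Under any algorithm, causal or not, $v(t)\ge v^0(t):=t-A(N(t))$. Hence no algorithm has an average age below
\begin{align}
J_T^0=\mu+\frac1T\sum_{t=1}^T\E[\ell(t)].
\end{align}
We call $v(t)-v^0(t)=A(N(t))-u(t)$ the \emph{lag}, and denote its mean by $X(t)$. Then $J_T^\pi-J_T^0$ is the time average of $X(t)$, and our problem is to find how small a causal algorithm can make it. All constants implicit in $O(\cdot)$ are absolute unless stated otherwise.

\section{Policy for Known Statistics}
In this section, the channel is that of \cite{bue}, with $0\le q_1<q_2\le1$. We write $q=q_2$, $\delta=1-q_1/q_2$ and $J^0=1/q+\mu$, and let $J^*$ be the infimum of $J^\pi$ over causal algorithms. For real $z$ and $a\ge0$, define
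\begin{align}
\Psi(z)=\frac zp+\sum_{i\ge1}(z-i)^+,\qquad \theta(a)=\Psi^{-1}(\delta a).
\end{align}
The function $\Psi$ is increasing and convex, so $\theta$ is increasing and concave, with $\theta(0)=0$. On $z\ge0$, $\Psi$ is the linear interpolation of $z(z-1)/2+z/p$ between the integers. Therefore,
\begin{align}\label{eq:psi}
\Psi(z)\ge \frac{z^2}{2}+\Big(\mu+\frac12\Big)z\quad(z\ge0),\qquad \theta(a)\le\min\{\delta a,\sqrt{2\delta a}\}.
\end{align}
Let $\hat\pi$ be the rule (\ref{eq:rule}), which accepts an arrival if and only if $v_2\ge\theta(v_1)$. This condition always holds when the queue is empty.

\begin{theorem}\label{th:iid}
Let $L$ be geometric on $\{1,2,\ldots\}$ with mean $1/q$, independent of $\Gamma$, and let $\hat J=J^0+\E[\theta(L+\Gamma)]$. Then,
\begin{align}
\hat J-\delta\ \le\ J^*\ \le\ J^{\hat\pi}\ \le\ \hat J+6\delta .
\end{align}
\end{theorem}

\begin{proof}
Consider any causal algorithm. Let $e(t)=\delta v(t)$ if a packet is accepted in slot $t$, and $e(t)=v_2(t)$ otherwise. Given that slot $t$ is open, the next age has mean $1+e(t)$, and otherwise it is $1+v(t)$. Thus,
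\begin{align}\label{eq:drift}
V(t)=\frac1q+\E[e(t)]+\frac{V(t)-V(t+1)}{q}.
\end{align}

Define $h(z)=-\mu z$ for $z\le0$ and $h(z)=-\Psi(z)$ for $z\ge0$. Checking $z\le1$ and $z\ge1$ separately gives $h(z-1)=z+\mu-\Psi(z)$. Let $H(a,b)=h(\theta(a)-b)$, $H_t=H(v(t),v_2(t))$ and $z_t=\theta(v(t))-v_2(t)$. By the identity for $h$,
\begin{align}
e(t)+H(v(t),v_2(t+1))=\theta(v(t))+\mu-\Psi(z_t)\,\one\{\text{no packet is accepted in slot }t\}.
\end{align}
An arrival occurs with probability $p$, and $-(1-p)\Psi(z)+p\min\{-\Psi(z),0\}=h(z)$. Hence,
\begin{align}\label{eq:bell}
\E[e(t)+H(v(t),v_2(t+1))]\ge\E[\theta(v(t))]+\mu+\E[H_t],
\end{align}
with equality for $\hat\pi$.

The slope of $-h$ at $z-b$ lies between $0$ and the slope of $\Psi$ at $z$. So, for fixed $b\geq 1$, $H(a,b)$ is non-increasing in $a$ and $H(a,b)+\delta a$ is non-decreasing in $a$. As $v(t+1)\le v(t)+1$,
\begin{align}\label{eq:shift}
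-\delta\le H_{t+1}-H(v(t),v_2(t+1))\le\delta\,(v(t)+1-v(t+1)).
\end{align}
Also, $-\delta v(t)\le H_t\le\mu v(t)$. Put $\Phi(t)=\E[H_t]+V(t)/q$ and $\tilde\Phi(t)=\Phi(t)+\delta V(t)\ge0$. Combining (\ref{eq:drift}), (\ref{eq:bell}) and (\ref{eq:shift}),
\begin{align}
V(t)&\ge J^0+\E[\theta(v(t))]-\delta+\Phi(t)-\Phi(t+1)&&\text{for every causal algorithm,}\label{eq:low}\\
V(t)&\le J^0+\E[\theta(v(t))]+\delta+\tilde\Phi(t)-\tilde\Phi(t+1)&&\text{for }\hat\pi.\label{eq:up}
\end{align}

If $J^\pi<\infty$, then $V(t+1)\le V(t)+1$ forces $V(T)=o(T)$, and so $\Phi(T)=o(T)$. Moreover, $v(t)\ge v^0(t)$, and $v^0(t)$ has the law of $\min\{L,t\}+\Gamma$. Averaging (\ref{eq:low}) over $t$ therefore gives $J^*\ge\hat J-\delta$.

Now consider $\hat\pi$. By (\ref{eq:up}) and Jensen's inequality, $J_T^{\hat\pi}\le J^0+\delta+\theta(J_T^{\hat\pi})+o(1)$. By (\ref{eq:psi}), $x:=J^{\hat\pi}-J^0$ is finite, and $x\le\delta+z$ with $z=\theta(J^0+x)$. Using (\ref{eq:psi}) again,
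\begin{align}
\frac{z^2}{2}+\Big(\mu+\frac12\Big)z\le\delta\Big(\frac1q+\mu+\delta+z\Big).
\end{align}
If $z\ge\delta$, this implies $(z-\delta)^2\le2\delta/q+2\delta^2\le4\delta/q$. In all cases, $x\le2\delta+2\sqrt{\delta/q}$.

It remains to replace $v(t)$ by $v^0(t)$ in (\ref{eq:up}). By concavity and $v^0(t)\ge\ell(t)$,
\begin{align}
\theta(v(t))-\theta(v^0(t))\le\big(v(t)-v^0(t)\big)\big(\theta(\ell(t))-\theta(\ell(t)-1)\big).
\end{align}
The lag starts at $0$ and does not change in a closed slot. Let $\lambda_n=\E[(v(n+1)-v^0(n+1))\one\{n\text{ is open}\}]$, so that $\lambda_n=X(n+1)-(1-q)X(n)$. Splitting according to $n=N(t)$ and $k=\ell(t)$,
\begin{align}
\sum_{t=1}^T\E[\theta(v(t))-\theta(v^0(t))]
&\le\sum_{n=1}^T\lambda_n\sum_{k\ge1}(1-q)^{k-1}\big(\theta(k)-\theta(k-1)\big)\nonumber\\
&=\E[\theta(L)]\Big(q\sum_{t=1}^TX(t)+X(T+1)\Big).
\end{align}
Since $X(T+1)=o(T)$, (\ref{eq:up}) gives $J^{\hat\pi}\le\hat J+\delta+xq\,\E[\theta(L)]$. Finally, $q\,\E[\theta(L)]\le q\,\theta(1/q)\le\min\{\delta,\sqrt{2\delta q}\}$, so the last term is at most $2\delta^2+2\sqrt2\,\delta\le5\delta$.
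\end{proof}

Since $\sqrt{2\delta a}-1/p\le\theta(a)\le\sqrt{2\delta a}$, Theorem~\ref{th:iid} shows that the optimal age in \cite{bue} is $1/q+\sqrt{\pi\delta/(2q)}+O(1/p)$. In comparison, (\ref{eq:drift}) shows that always preempting gives $J^0/(1-\delta p)$, which can be larger by an unbounded factor.

\section{Policy for an Unknown Channel}
When $\delta=1$ and the age $a$ at the user is large, the rule (\ref{eq:rule}) preempts about once every $\sqrt{2a}$ slots. For depth $m$, we use the spacing $\sqrt{2ma}$. On an arbitrary channel, the preemption times must meet two opposing requirements. They must be almost evenly spaced, since uneven spacing makes the packet in the queue older on average. They must also be hard to guess, even for a channel that has guessed one of them correctly, since otherwise many consecutive open slots could be lost together. We meet both requirements with a grid whose phase diffuses slowly.

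\textit{Blocks:} We divide the positive integers into consecutive blocks $B_4,B_5,\ldots$, where $B_j=\{a_j+1,\ldots,a_j+mj\}$ and $a_j=m(j-4)(j+3)/2$. Let $j(a)$ be the index of the block that contains $a$. For $a\in B_j$,
\begin{align}\label{eq:block}
\frac{m(j-4)^2}{2}\le a\le\frac{mj(j+1)}{2},\qquad\text{and hence}\qquad \frac{mj}{2}\le\sqrt{\frac{ma}{2}}+2m .
\end{align}

\textit{Marks:} Let $U_4$ be uniform on $[0,1]$, and let $U_{j+1}$ be the distance from $U_j+Z_j$ to the nearest even integer, where the $Z_j$ are independent centered Gaussians of variance $\ln(1+1/j)$. Thus $U_j$ is a reflected Brownian motion on $[0,1]$, observed at time $\ln j$. The \emph{mark} of block $j$ is $g_j=a_j+\lceil mjU_j\rceil$.

\textit{Algorithm $\pi_m$:} When a packet arrives at an empty queue, a busy period starts, and the BS draws a new independent sequence of marks. The busy period ends with the next delivery. Within it, the BS preempts if and only if the interval $(v_1-v_2,\,v_1]$ contains a mark.

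We call slot $t$ \emph{marked} if the queue is non-empty at its beginning and $v(t)$ is one of the current marks. In a busy period, $v_1-v_2$ is the age that the user had when the old packet was accepted. Hence the preemptions occur exactly at the first arrival in or after each marked slot, provided that the busy period lasts until that arrival.

We first record two properties of the marks. Let $R(a)$ be the distance from $a$ to the largest mark not exceeding $a$, with $R(a)=a$ if there is none. We write $\mathcal U_k=\sigma(U_4,\ldots,U_k)$, and let $\mathcal U_0$ be trivial.

\begin{lemma}\label{lem:marks}
Let $a\in B_j$ and $k\in\{0,4,5,\ldots\}$. Then,
\begin{align}
\Prob(g_j=a\mid\mathcal U_k)&\le\frac1{mj}\Big(1+\frac{k}{\sqrt{j(j-k)}}\Big)\quad\text{if }j>k,\label{eq:hit}\\
\E[R(a)\mid\mathcal U_k]&\le\frac{mj}{2}+2m+4mk.\label{eq:stale}
\end{align}
\end{lemma}

\begin{proof}
Let $j>k\ge4$ and $s=\ln(j/k)\ge(j-k)/j$. The Fourier series of the folded Gaussian gives the density of $U_j$ at $y$, given $U_k=x$, as
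\begin{align}
\rho(x,y)=1+2\sum_{n\ge1}e^{-\pi^2n^2s/2}\cos(n\pi x)\cos(n\pi y).
\end{align}
This kernel is symmetric, so every $U_j$ is uniform and the pair $(U_{j-1},U_j)$ is exchangeable. As $\pi^2/2\ge1+\pi$,
\begin{align}\label{eq:mix}
\rho(x,y)-1\le2e^{-s}\sum_{n\ge1}e^{-\pi n^2s}\le\frac{e^{-s}}{\sqrt s}\le\frac{k}{\sqrt{j(j-k)}}.
\end{align}
The event $g_j=a$ confines $U_j$ to an interval of length $1/(mj)$. This proves (\ref{eq:hit}), the case $k=0$ being uniformity.

If $j=4$, then $R(a)\le4m$ and (\ref{eq:stale}) holds. Let $j>4$ and $y=(a-a_j)/(mj)$. If $U_j\le y$, then $R(a)\le mj(y-U_j)$. Otherwise, $R(a)\le mj(y+1-U_{j-1})$. Hence,
\begin{align}
\frac{\E[R(a)]}{mj}\le\frac12+\E\big[(U_j-U_{j-1})\one\{U_j>y\}\big]=\frac12+\E\big[(U_j-U_{j-1})\one\{U_{j-1}\le y<U_j\}\big],
\end{align}
where the equality uses exchangeability. We have $|U_j-U_{j-1}|\le|Z_{j-1}|$, and $U_{j-1}$ is uniform and independent of $Z_{j-1}$. So the last expectation is at most $\E[Z_{j-1}^2]\le2/j$, which proves (\ref{eq:stale}) for $k=0$.

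Let $k\ge4$. We always have $R(a)\le2mj$, which suffices if $j\le2k$. If $j>2k$, note that $R(a)$ is a function of $(U_{j-1},U_j)$. By the Markov property and (\ref{eq:mix}) applied to $U_{j-1}$,
\begin{align*}
\E[R(a)\mid\mathcal U_k]\le\Big(1+\frac{\sqrt2\,k}{j-1}\Big)\E[R(a)]\le\E[R(a)]+4mk. &\qedhere
\end{align*}
\end{proof}

In the next three lemmas, the channel is a fixed sequence of depth $m$ and the algorithm is $\pi_m$. For $t\ge1$, define
\begin{align}
\sigma(t)=\E[\,t-w(t)\mid\text{a packet arrives in slot }t\,],\qquad \eta(t)=\E[v(t)\one\{t\text{ is marked}\}].
\end{align}
For $t\le0$, set $N(t)=t$ and $\ell(t)=X(t)=\sigma(t)=\eta(t)=0$.

We call a marked slot $s$ \emph{harmful} to an open slot $n$ if the first arrival in or after slot $s$ lies in $(n-m,n]$. The age $v(s)$ and the event that $s$ is marked are independent of the arrivals in slots $s,s+1,\ldots$. So, for any function $F\ge0$,
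\begin{align}\label{eq:harm}
\E\Big[\sum_{s\text{ harmful to }n}F(v(s))\Big]=\sum_{i=0}^{m-1}\E[\bar F(n-i-\Gamma)],
\end{align}
where $\bar F(s)=\E[F(v(s))\one\{s\text{ is marked}\}]$ for $s\ge1$, and $\bar F(s)=0$ otherwise. The next lemma splits the lag into a part due to discarded packets and a part due to lost open slots.

\begin{lemma}\label{lem:split}
For every $t$,
\begin{align}
X(t)\le m+\E[\sigma(N(t)-m-\Gamma)]+\sum_{i=0}^{m-1}\E[\eta(N(t)-i-\Gamma)].
\end{align}
\end{lemma}

\begin{proof}
Let $n=N(t)$. If $n\le0$, then $X(t)=0$. Otherwise $u(t)=u(n+1)$, and the lag equals
\begin{align}
[A(n)-A(n-m)]+[A(n-m)-w(n-m)]+[w(n-m)-u(n+1)].
\end{align}
The first term has mean $m$. Conditioning on $A(n-m)$ shows that the second has mean $\E[\sigma(n-m-\Gamma)]$.

Suppose that the third term is positive. Then the packet $w(n-m)$ has not been delivered by the end of slot $n$. It would have been decoded had it been sent in slot $n$, so it was preempted in $(n-m,n]$. This preemption comes from a marked slot $s>w(n-m)$ that is harmful to $n$, and $w(n-m)-u(n+1)\le s-u(s)=v(s)$. We now apply (\ref{eq:harm}) with $F(a)=a$.
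\end{proof}

Next, we bound $\sigma$ and $\eta$. The difficulty is that a busy period which has survived an open slot has biased marks. We show that the bias is confined to the marks up to a stopping index $\kappa$, and that $\E[\kappa]\le2$ on every channel.

\begin{lemma}\label{lem:main}
For $t\ge1$, let $d(t)=\min\big\{4\sqrt{mX(t)},\ 12X(t)\sqrt{m/\ell(t)}\big\}$. Then,
\begin{align}
\max\{\sigma(t),\,m\eta(t)\}\le\sqrt{mV(t)/2}+d(t)+12m .
\end{align}
\end{lemma}

\begin{proof}
Fix $t$, write $j=j(v(t))$, and let $\mathcal B$ be the event that the queue is non-empty at the beginning of slot $t$.

\textit{The stopping index:} Suppose that a busy period starts in slot $t_0<t$. Let $\mathcal G$ be generated by the arrivals before slot $t$ and the marks drawn before slot $t_0$. The marks $g_4,g_5,\ldots$ drawn in slot $t_0$ are independent of $\mathcal G$. Let $s_i=t_0+g_i-v(t_0)$. For $k\ge3$, let \emph{run $k$} be the hypothetical run that accepts the packet $t_0$ and, for each $4\le i\le k$ with $s_i>t_0$, the first arrival in or after slot $s_i$. Let $w_k(s)$ be the last packet that it accepts in or before slot $s$, and let
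\begin{align}
\mathcal E_k=\{s-w_k(s)<c(s)\text{ for all }t_0\le s<t\}.
\end{align}
As $w_k$ is non-decreasing in $k$, the events $\mathcal E_k$ increase. Their union is the event that the actual busy period has no delivery before slot $t$.

On $\mathcal B$, we apply this to the current busy period. We set $\kappa=0$ if $\mathcal E_3$ occurs, and otherwise let $\kappa$ be the least $k$ for which $\mathcal E_k$ occurs. Outside $\mathcal B$, we set $\kappa=0$. The events ``the current busy period started in slot $t_0$, and $\kappa=k$'' partition $\mathcal B$. Each of them is determined by $\mathcal G$ and $\mathcal U_k$, and on it $v(t)=v(t_0)+t-t_0$ is determined by $\mathcal G$. Thus Lemma~\ref{lem:marks} applies on each of these events, with $a=v(t)$.

\textit{The mark $g_\kappa$ is harmful:} Suppose that $\kappa=k\ge4$. Runs $k-1$ and $k$ differ, so $s_k>t_0$, and $s_k$ is a marked slot if $s_k<t$. Let $s'$ be the first arrival in or after slot $s_k$. The two runs agree before $s'$, and only run $k-1$ has a delivery before $t$. So there is an open slot in $[s',t)$, that is, $s'\le N(t)$. The last packet accepted in run $k$ is $s'$, and it is not decoded in slot $N(t)$. Hence $N(t)-s'<m$, and $s_k$ is a marked slot that is harmful to $N(t)$.

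This has two consequences. First, the lag at time $t$ is at least $s_k-u(t)=g_k$, which is at least $mk^2/8$ if $k\ge8$, by (\ref{eq:block}). Therefore,
\begin{align}\label{eq:second}
\E[\kappa^2\one\{\kappa\ge8\}]\le8X(t)/m .
\end{align}
Second, $1\le\ell(t)\le t-s_k=v(t)-g_k$. So slot $t$ can be marked only if $j>k$, and when $j>k$ we have $\ell(t)\le mj(j-k+1)\le2mj(j-k)$.

Let $D=\kappa/\sqrt{j(j-\kappa)}$ if $j>\kappa$, and $D=0$ otherwise. Then,
\begin{align}\label{eq:D}
D\le\min\Big\{\frac\kappa2,\ \sqrt\kappa,\ \kappa\sqrt{\frac{2m}{\ell(t)}}\Big\},\qquad jD=(j-\kappa)D+\kappa D\le\kappa+\kappa D,
\end{align}
and (\ref{eq:hit}) gives, for any $F\ge0$,
\begin{align}\label{eq:marked}
\E[F(v(t))\one\{t\text{ is marked}\}]\le\E\Big[F(v(t))\,\frac{1+D}{mj}\Big].
\end{align}

\textit{The mean of $\kappa$:} Let $\varphi(s)=\E[m\,j(v(s))\one\{s\text{ is marked}\}]$, with $\varphi(s)=0$ for $s\le0$. If $\kappa>0$, the harmful slot $s_\kappa$ has $j(v(s_\kappa))=\kappa$. So (\ref{eq:harm}) with $F(a)=m\,j(a)$ gives $\E[\kappa]\le\sup_{s<t}\varphi(s)$. On the other hand, (\ref{eq:D}) and (\ref{eq:marked}) give $\varphi(t)\le1+\E[\kappa]/2$. By induction on $t$, we obtain $\varphi(t)\le2$ and $\E[\kappa]\le2$ for every $t$.

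\textit{The bound on $\sigma$:} If an arrival in slot $t$ is discarded, then $\mathcal B$ occurs and $(v_1-v_2,v_1]$ contains no mark. Thus, given an arrival, $t-w(t)\le R(v(t))\one_{\mathcal B}$, and the right side is independent of that arrival. By (\ref{eq:stale}), (\ref{eq:block}) and Jensen's inequality,
\begin{align}
\sigma(t)\le\E\Big[\frac{mj}{2}+2m+4m\kappa\Big]\le\sqrt{mV(t)/2}+12m .
\end{align}

\textit{The bound on $\eta$:} By (\ref{eq:block}), $v(t)/j\le m(j+1)/2\le mj$. Using (\ref{eq:marked}) and (\ref{eq:D}), and $D\le3$ for $\kappa<8$,
\begin{align}
m\eta(t)\le\E\Big[\frac{m(j+1)}{2}\Big]+m\E[\kappa+\kappa D]\le\sqrt{mV(t)/2}+11m+m\E[\kappa D\one\{\kappa\ge8\}].
\end{align}
By $D\le\sqrt\kappa$, the Cauchy--Schwarz inequality and (\ref{eq:second}), the last term is at most $m\sqrt{2\cdot8X(t)/m}=4\sqrt{mX(t)}$. By $D\le\kappa\sqrt{2m/\ell(t)}$ and (\ref{eq:second}), it is also at most $12X(t)\sqrt{m/\ell(t)}$.
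\end{proof}

Lemmas~\ref{lem:split} and~\ref{lem:main} bound the lag at time $t$ in terms of ages shortly before $N(t)$. The next lemma controls the time average of such ages. Let $I$ equal $m$ with probability $1/2$, and each of $0,\ldots,m-1$ with probability $1/(2m)$, independently of $\Gamma$. Define
\begin{align}
(PF)(t)=\E[F(N(t)-I-\Gamma)],\qquad\langle F\rangle=\frac1T\sum_{t=1}^TF(t).
\end{align}

\begin{lemma}\label{lem:avg}
For all $r\ge1$ and $T\ge1$, we have $\langle P^r\ell\rangle+\mu\le2^r(J_T^0+m)$.
\end{lemma}

\begin{proof}
We first show that every non-decreasing map $\psi:\mathbb Z\to\mathbb Z$ with $\psi\le N$ satisfies
\begin{align}\label{eq:map}
\sum_{t=1}^T\ell(\psi(t))\le\sum_{t=1}^T(t-\psi(t))+\sum_{t=1}^T\ell(t).
\end{align}
Divide $\{1,\ldots,T\}$ into the maximal intervals $G$ on which $N$ is constant. On $G$, the function $\ell$ takes the values $1,\ldots,|G|$, so its sum is at least $|G|^2/2$. Let $G'=\{1\le t\le T:\psi(t)\in G\}$. For $t,t'\in G'$ we have $\psi(t)<t'$, since otherwise $\psi(t')\le N(t')\le N(\psi(t))<\min G$. Hence the sum of $t-\psi(t)$ over $G'$ is at least $|G'|^2/2$. The sum of $\ell(\psi(t))$ over $G'$ is at most $|G||G'|\le(|G|^2+|G'|^2)/2$. Adding over $G$ proves (\ref{eq:map}), because $\ell(\psi(t))=0$ when $\psi(t)\le0$.

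Let $Y_1,Y_2,\ldots$ be independent copies of $I+\Gamma$, and put $\psi_0(t)=t$ and $\psi_r(t)=N(\psi_{r-1}(t))-Y_r$. Then $P^rF(t)=\E[F(\psi_r(t))]$, and (\ref{eq:map}) applies to $\psi_r$ for $r\ge1$. Let $\Delta_r$ be the average of $\E[t-\psi_r(t)]$ over $1\le t\le T$. We obtain $\langle P^r\ell\rangle\le\Delta_r+\langle\ell\rangle$, which also holds for $r=0$. Consequently,
\begin{align}
\Delta_{r+1}\le\Delta_r+\langle P^r\ell\rangle+\mu+m\le2\Delta_r+J_T^0+m .
\end{align}
Since $\Delta_0=0$, we get $\Delta_r\le(2^r-1)(J_T^0+m)$, and the lemma follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:univ}
There is an absolute constant $C$ such that, for every $m\ge1$, every $p\in(0,1]$, every channel of depth $m$ and every $T\ge1$,
\begin{align}
J_T^{\pi_m}\le J_T^0+2\sqrt{mJ_T^0}+Cm .
\end{align}
The same bound holds with $J_T^0$ replaced by the average age of any algorithm, causal or not.
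\end{theorem}

\begin{proof}
The second statement follows from the first. By conditioning on the channel and using Jensen's inequality, we may assume that the channel is deterministic. Let $M=J_T^0+4000^2m$ and $\epsilon=\sqrt{m/M}\le1/4000$. We claim that, for $t\ge1$,
\begin{align}\label{eq:lin}
\sqrt{mV(t)/2}+d(t)\le\epsilon\Big(\frac{V(t)+2M}{4}+480X(t)\Big).
\end{align}
Omitting the argument $t$, we have
\begin{align}\label{eq:slack}
\epsilon\,\frac{V+2M}{4}-\sqrt{mV/2}=\frac\epsilon4\big(\sqrt{2M}-\sqrt V\big)^2\ge0 .
\end{align}
If $\ell\ge M/4$, then $d\le24\epsilon X$. If $X\ge M/4$, then $d\le8\epsilon X$. In the remaining case, $V=\ell+\mu+X\le3M/2$, because $\mu\le M$. Then (\ref{eq:slack}) is at least $\epsilon M/120$, while $d\le4\epsilon\sqrt{MX}\le\epsilon M/120+480\epsilon X$. This proves (\ref{eq:lin}).

By Lemma~\ref{lem:main} and (\ref{eq:lin}), both $\sigma$ and $m\eta$ are at most $\epsilon\,[(\ell+\mu+2M)/4+481X]+12m$ at every integer. Lemma~\ref{lem:split} then gives
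\begin{align}
X\le\epsilon\Big(\frac{P\ell+\mu}{2}+M\Big)+25m+962\,\epsilon\,PX .
\end{align}
We apply $P^r$, average over $t$, and use Lemma~\ref{lem:avg}, to get
\begin{align}
\langle P^rX\rangle\le(2^r+1)\,\epsilon M+25m+962\,\epsilon\,\langle P^{r+1}X\rangle,\qquad r\ge0 .
\end{align}
Since $N(t)<t$ for $t\ge1$, we have $\langle P^TX\rangle=0$. Iterating, and using $962\epsilon\le1/4$ and $\epsilon^2M=m$,
\begin{align}
J_T^{\pi_m}-J_T^0=\langle X\rangle\le\sum_{r\ge0}(962\epsilon)^r\big[(2^r+1)\epsilon M+25m\big]\le2\epsilon M+6000m .
\end{align}
Finally, $2\epsilon M=2\sqrt{mM}\le2\sqrt{mJ_T^0}+8000m$. Thus $C=14000$ suffices. We have not tried to optimize it.
\end{proof}

We now show that Theorem~\ref{th:univ} is tight. In the hard channel, the gaps between open slots are nearly equal, yet too uncertain for the BS to time its preemptions around them. Let $K\ge81m$ and $\zeta=(m/K)^{1/4}\le1/3$. Let $f$ be the probability density on $[K/2,3K/2]$ that is proportional to $1/\cosh\big((y-K)/(\zeta K)\big)$. It has mean $K$ and variance $O(\zeta^2K^2)$. Moreover,
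\begin{align}\label{eq:f}
|f'|\le\frac{f}{\zeta K},\qquad|f''|\le\frac{f}{(\zeta K)^2},\qquad Kf(K/2)=Kf(3K/2)=O\big(\zeta^{-1}e^{-1/(2\zeta)}\big)=O(1).
\end{align}
In the next lemma, $\mathcal A$ stands for the acceptance times of the BS, and $\gamma(y)$ for the age that results if the next open slot comes at time $y$.

\begin{lemma}\label{lem:conv}
Let $\mathcal A$ be a set of integers with a non-positive element, and let $b(y)$ be the distance from $y$ to the largest element of $\mathcal A$ not exceeding $y$. Let $\gamma(y)=y$ if $b(y)<m$, and $\gamma(y)=b(y)$ otherwise. Then $\int\gamma f\ge\sqrt{2mK}-O(m)$.
\end{lemma}

\begin{proof}
Let $\tau_0=\sqrt{mK}$, so that $\tau_0=\zeta^2K$ and $m=\zeta^2\tau_0$. Define
\begin{align}
Q(y)=\sqrt{2my}\,f(y)-\frac{my}{3}f'(y).
\end{align}
By (\ref{eq:f}), $|Q|\le2\tau_0f$, and $f$ varies by a factor of at most $e^{2\zeta}\le2$ over any interval of length $2\tau_0$. A second-order expansion of the square root around $K$, and an integration by parts in the second term, give $\int Q=\sqrt{2mK}+O(m)$.

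The points of $\mathcal A$ cut $[K/2,3K/2]$ into pieces. Wherever $b\ge2\tau_0$, we have $\gamma f\ge Q$. On the first piece, therefore, $\int(Q-\gamma f)\le8\tau_0^2f(K/2)=O(m)$. It remains to show that
\begin{align}\label{eq:piece}
\int_{y_0}^{y_0+\omega}(\gamma f-Q)\ge-O(m)\int_{y_0}^{y_0+\omega}f
\end{align}
for each piece $[y_0,y_0+\omega)$ with $y_0\in\mathcal A$. By the same pointwise inequality, we may assume that $\omega\le2\tau_0$.

Suppose that $\omega\le\tau_0/8$, and let $f_{\min}$ be the minimum of $f$ on the piece. Then $\int\gamma f\ge\min\{\omega,m\}Kf_{\min}/2\ge4\tau_0\omega f_{\min}\ge\int Q$.

Suppose now that $\tau_0/8<\omega\le2\tau_0$, so that $\omega>m$. Put $\tau=\sqrt{2my_0}$, $f_0=f(y_0)$ and $\alpha=f'(y_0)/f_0$. Then $\tau_0\le\tau\le2\tau_0$ and $|\alpha|\le\zeta/\tau_0$. For $0\le x\le\omega$, (\ref{eq:f}) gives
\begin{align}
f(y_0+x)=f_0\big(1+\alpha x+O(\zeta^2)\big),\qquad f'(y_0+x)=f_0\big(\alpha+O(\zeta^2/\tau_0)\big),
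\end{align}
and we have $\sqrt{2m(y_0+x)}=\tau+O(m)$. Integrating over the piece,
\begin{align}
\int\gamma f&\ge f_0\Big[\frac{\tau^2}{2}+\frac{\omega^2}{2}+\frac{\alpha\omega^3}{3}-O(m\tau_0)\Big],\\
\int Q&=f_0\Big[\tau\omega+\frac{\alpha\tau\omega^2}{2}-\frac{\alpha\tau^2\omega}{6}+O(m\tau_0)\Big].
\end{align}
The explicit terms in the two brackets differ by
\begin{align}
\frac{(\omega-\tau)^2}{2}+\frac{\alpha\omega(2\omega-\tau)}{6}\,(\omega-\tau)\ \ge\ -\frac{\alpha^2\omega^2(2\omega-\tau)^2}{72}\ \ge\ -O(m\tau_0).
\end{align}
Since the integral of $f$ over the piece is at least $f_0\tau_0/16$, this proves (\ref{eq:piece}).
\end{proof}

Let $S_1,S_2,\ldots$ be i.i.d.\ with density $f$, and put $L_i=\lfloor S_i\rfloor$ and $n_i=L_1+\cdots+L_i$, with $n_0=0$. We define a channel by $c(n_i)=m$ for $i\ge1$, and $c(t)=\infty$ in all other slots.

\begin{theorem}\label{th:conv}
For every $m\ge1$, $p\in(0,1]$ and $K\ge81m$, this channel has $J^0:=\lim_TJ_T^0=\mu+K/2+O(\sqrt{mK})$, and an algorithm that knows the channel sequence in advance achieves an average age of at most $J^0+m+\mu$. In contrast, every causal algorithm $\pi$ satisfies
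\begin{align}
\liminf_{T\to\infty}J_T^\pi\ge J^0+2\sqrt{mJ^0}-O(m+\mu),
\end{align}
even if it knows $p$ and the law of the channel, and is told $c(t)$ at the end of each slot $t$.
\end{theorem}

\begin{proof}
By the renewal reward theorem, $J^0=\mu+\E[L_1(L_1+1)]/(2\E[L_1])=\mu+K/2+O(\sqrt{mK})$. By concavity of the square root,
\begin{align}\label{eq:root}
2\sqrt{mJ^0}\le\sqrt{2mK}+O(m+\mu).
\end{align}

Call the slots in the intervals $(n_i-m,n_i]$, $i\geq 1$, blocked. An algorithm that knows the channel can preempt at every arrival except in blocked slots. After slot $n_i$, the user then has a packet at least as fresh as the last arrival in an unblocked slot. Every $L_i$ is at least $2m$, so the $(k+1)$th unblocked slot, counted backwards from $n_i-m$, is within distance $2k$ of $n_i-m$. Hence $V(t)\le\E[\ell(t)]+m+2\mu$, which proves the first claim.

Now let $\pi$ be causal. Fix $i\ge1$, and condition on the arrivals, the randomization of $\pi$, and $L_1,\ldots,L_{i-1}$. Let $\mathcal A$ be the set of acceptance times, measured from $n_{i-1}$, that $\pi$ would produce if all slots after $n_{i-1}$ were closed, including the initial packet $w(0)$. The actual acceptance times agree with these up to and including slot $n_i$, and $S_i$ is independent of $\mathcal A$.

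If $b(S_i)<m$, then nothing is decoded in slot $n_i$, so $v(n_i+1)\ge L_i+1\ge S_i$. In any case, $v(n_i+1)\ge b(L_i)+1\ge b(S_i)$. Thus $v(n_i+1)\ge\gamma(S_i)$, and Lemma~\ref{lem:conv} gives
\begin{align}
\E[v(n_i+1)-1\mid L_1,\ldots,L_{i-1}]\ge\beta:=\big(\sqrt{2mK}-O(m)\big)^+ .
\end{align}
We always have $v(t)\ge\ell(t)$, and $v(t)-\ell(t)=v(n_i+1)-1$ for $n_i<t\le n_{i+1}$. The gap $L_{i+1}$ is independent of $(v(n_i+1),n_{i-1})$, and $n_{i-1}\le T-3K$ implies $n_{i+1}\le T$. Therefore,
\begin{align}
\sum_{t=1}^T\E[v(t)-\ell(t)]\ge\beta\,\E[L_1]\sum_{i\ge1}\Prob(n_{i-1}\le T-3K)\ge\beta\,(T-3K),
\end{align}
where the last step is Wald's identity. So $\liminf_TJ_T^\pi\ge J^0-\mu+\beta$, and (\ref{eq:root}) completes the proof.
\end{proof}

Letting $K\to\infty$ in Theorem~\ref{th:conv} shows that the factor $2$ in Theorem~\ref{th:univ} cannot be reduced for any $m$ or $p$, whether we compare with $J_T^0$ or with the clairvoyant optimum. The bound on the depth cannot be dropped either. If $p=1$, $K/m$ is a large constant and $m\to\infty$, then the optimal age grows without bound, while the ratio of any causal algorithm to the clairvoyant optimum stays bounded away from $1$.

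\end{document}
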